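\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mx}[1]{\|#1\|_\infty}

\begin{document}
\title{A Resampling Proof of Asymptotic Independence for Two-Sample Mean Tests with High-Dimensional Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining a maximum-type test with a quadratic-type test requires their joint null distribution. For compositional data, Li, Xue, Yang and Yu showed that the two statistics are asymptotically independent under weak moment conditions. We give a short proof of their theorem under the same assumptions. Redraw a small fraction of the observations and stack the old and new mean differences into one vector of twice the dimension. The ordinary Gumbel limit for this vector shows that the maximum is asymptotically independent of all the observations that were kept. Those observations nearly determine the quadratic statistic, and the theorem follows. Thus the joint limit is a consequence of marginal limit theorems, with no joint Gaussian approximation and no inclusion--exclusion expansion.
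\end{abstract}

\section{Introduction}\label{sec:intro}

Microbiome studies often compare two groups through the relative abundances of many taxa. After a log-ratio transformation, this is a test of two high-dimensional means. The \textit{maximum-type test} of \cite{cao2018}, which builds on \cite{cai2014}, detects a few large differences. The \textit{quadratic-type test} of \cite{chen2010} detects many small ones. \citet[Theorem 1]{li2025} proved that the two statistics are asymptotically independent under the null hypothesis, so that their $p$-values can be combined. Their theorem allows singular covariances and nearly exponential dimension, and it assumes neither normality nor a linear model with independent factors.

Independence of sums and maxima has been studied from \cite{chow1978} and \cite{hsing1995} to the high-dimensional results of \cite{li2015}, \cite{he2021} and \cite{feng2024}. The most streamlined treatment we know is that of \cite{shi2026}, who isolates the scheme shared by existing proofs. One expands the event for the maximum by inclusion--exclusion. For every finite set of exceedances, one constructs a modified sum that is independent of them. One then shows that the modification errors remain negligible when added over all such sets. The constructions given there use a dependency graph or Gaussian regression, and the present assumptions provide neither. \cite{li2025} reach non-Gaussian data through high-dimensional Gaussian approximation.

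In this work, we split the observations instead of the coordinates. Conditionally on all but a fixed fraction of the sample, the maximum still has its Gumbel limit. Indeed, the second moment of the conditional probability is the distribution function of another maximum, in dimension $2p$, to which the same Gumbel theorem applies. The only property of the quadratic statistic needed for independence is then a one-line variance bound. We never condition on a rare event, consider three or more simultaneous exceedances, or prove a Gaussian version of the independence theorem.

The idea has clear antecedents. That noise-sensitive and noise-stable quantities decorrelate is a principle of \cite{bks1999}. Second-moment criteria for asymptotic independence go back to \cite{renyi1958}, and the sensitivity of Gaussian maxima to perturbation is a theme of \cite{chatterjee2014}. Our contribution is to obtain the required sensitivity from the Gumbel theorem itself, by doubling the dimension. We also prove both marginal limits, by known methods: smoothing and interpolation as in \cite{rollin2013} and \cite{cck2013}, normal comparison as in \cite{berman1964}, and the martingale of \cite{chen2010}. Three textbook results are quoted where needed: the normal comparison inequality, the martingale central limit theorem, and a symmetrization inequality.

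Section \ref{sec:method} defines the statistics. Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:disc} concludes. Complete proofs follow in the supplement.

\section{Methodology}\label{sec:method}

\subsection{The Testing Problem}

For $g\in\{1,2\}$, let $\delta^{(g)}_1,\dots,\delta^{(g)}_{n_g}$ be independent copies of a log-basis vector $\delta^{(g)}\in\mathbb R^p$ with mean $\nu^{(g)}$ and covariance $\Omega=(\omega_{ij})$. The two samples are independent. We observe the compositions obtained by exponentiating these vectors and normalizing them to sum to one. With $G=I_p-p^{-1}1_p1_p^\top$, their centered log-ratio (CLR) transforms are
\[
X_i=G\delta_i^{(1)},\qquad Y_i=G\delta_i^{(2)}.
\]
These have means $\mu^{(g)}=G\nu^{(g)}$ and covariance $\Sigma=(\sigma_{ij})=G\Omega G$. The null hypothesis is $H_0:\mu^{(1)}=\mu^{(2)}$, and $\mu$ denotes the common value. Throughout,
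\[
n=n_1+n_2,\qquad m=n_1n_2/n,\qquad L=\log p,\qquad \theta=\tr(\Sigma^2),
\]
and limits are taken as $n_1,n_2,p\to\infty$.

\subsection{The Two Test Statistics}

The maximum-type statistic is
\[
M_n=m\max_{j\le p}\frac{(\bar X_j-\bar Y_j)^2}{\hat\gamma_j},\qquad
\hat\gamma_j=\frac1n\Big\{\sum_{i}(X_{ij}-\bar X_j)^2+\sum_i(Y_{ij}-\bar Y_j)^2\Big\}.
\]
The quadratic-type statistic is $Q_n=T_n/\hat\sigma_n$, where
\begin{align*}
T_n&=\frac{\sum_{i\ne j}X_i^\top X_j}{n_1(n_1-1)}+\frac{\sum_{i\ne j}Y_i^\top Y_j}{n_2(n_2-1)}-\frac{2\sum_{i,j}X_i^\top Y_j}{n_1n_2},\\
\hat\sigma_n^2&=\frac{2\hat\theta_{11}}{n_1(n_1-1)}+\frac{2\hat\theta_{22}}{n_2(n_2-1)}+\frac{4\hat\theta_{12}}{n_1n_2}.
\end{align*}
\cite{li2025} specify that $\hat\sigma_n^2$ is unbiased and defer its formula to a supplement, which we have not seen. We therefore use the standard unbiased trace estimators \citep{lichen2012}. Thus $\hat\theta_{11}$ averages $\frac14\{(X_i-X_j)^\top(X_k-X_l)\}^2$ over distinct $i,j,k,l$, and $\hat\theta_{22}$ is its analogue for the second sample. The estimator $\hat\theta_{12}$ averages $\frac14\{(X_i-X_j)^\top(Y_k-Y_l)\}^2$ over $i\ne j$ and $k\ne l$. Section \ref{sec:cq} treats the original leave-out estimators of \cite{chen2010} as well.

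\section{Theoretical Properties}\label{sec:theory}

The four assumptions below are those of \cite{li2025}. Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of a matrix and $(\tau_{ij})$ for the correlation matrix of $\Omega$.

\begin{assumption}\label{a1}
For $g\in\{1,2\}$:
\begin{itemize}
\item[(i)] $\E\{a^\top(\delta^{(g)}-\nu^{(g)})\}^4\le K^4(a^\top\Omega a)^2$ for a constant $K$ and all $a\in\mathbb R^p$;
\item[(ii)] $\E\mx{\delta^{(g)}}^3\le B^3L^{3/2}$, where $B=B_n$ satisfies $L^{10}B^6=o(n)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
For some constants $C,\alpha_0>0$:
\begin{itemize}
\item[(i)] $1/C\le\omega_{jj}\le C$ for all $j$;
\item[(ii)] $\lambda_1(\Omega)/\sqrt{\tr(\Omega^2)}=o(L^{-1-\alpha_0})$, and $\lambda_{p-q}(\Omega)>0$ for some $q=o(p)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
The ratio $n_1/n$ has a limit in $(0,1)$.
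\end{assumption}

\begin{assumption}\label{a4}
For some constants $\alpha_0>0$ and $r_0\in(0,1)$, and a set $\Upsilon$ of $o(p)$ indices:
\begin{itemize}
\item[(i)] $\max_{i\notin\Upsilon}\card\{j:|\tau_{ij}|\ge L^{-1-\alpha_0}\}=o(p^\kappa)$ for every $\kappa>0$;
\item[(ii)] the set $\mathcal W=\{i:|\tau_{ij}|\ge r_0\text{ for some }j\ne i\}$ has $o(p)$ elements.
\end{itemize}
\end{assumption}

\begin{remark}
We have made two conventions explicit. The main text of \cite{li2025} does not define $\Upsilon$. We allow any set of size $o(p)$, as in the corresponding condition of \cite{cai2013}. The restriction $j\ne i$ in (ii) is necessary because $\tau_{ii}=1$.
\end{remark}

\begin{theorem}[\citealp{li2025}]\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} and $H_0$ hold. Then, for all $x,y\in\mathbb R$,
\[
P\big(Q_n\le x,\ M_n-2\log p+\log\log p\le y\big)\longrightarrow\Phi(x)F(y),
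\]
where $\Phi$ is the standard normal distribution function and $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.
\end{theorem}

Hence $p_Q=1-\Phi(Q_n)$ and $p_M=1-F(M_n-2L+\log L)$ converge jointly to independent uniform variables. Continuous mapping gives Theorem 2 of \cite{li2025}.

\begin{corollary}[Asymptotic Size]
In the setting of Theorem \ref{thm:main}, $-2(\log p_Q+\log p_M)$ converges in law to $\chi^2_4$. Every fixed convex combination of $\cot(\pi p_Q)$ and $\cot(\pi p_M)$ converges in law to a standard Cauchy variable. The Fisher and Cauchy combination tests therefore have asymptotically exact size.
\end{corollary}

We now state the result behind our proof. List the centered observations $X_i-\mu$ and then $Y_i-\mu$ as $Z_1,\dots,Z_n$, and let $\cF_k=\sigma(Z_1,\dots,Z_k)$. Put $w_i=\sqrt m/n_1$ for $i\le n_1$ and $w_i=-\sqrt m/n_2$ otherwise. With $\Gamma=\mathrm{diag}(\Sigma)$, define
\[
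S_k=\sum_{i\le k}w_iZ_i,\qquad t_k=\sum_{i\le k}w_i^2,\qquad W=\Gamma^{-1/2}S_n .
\]
Then $t_n=1$, $\max_iw_i^2=O(1/n)$ and $S_n=\sqrt m(\bar X-\bar Y)$. So $\mx{W}^2$ is the statistic $M_n$ with known variances. Finally, let
\[
u_y=(2L-\log L+y)^{1/2},\qquad A_y=\{\mx{W}\le u_y\}.
\]

\begin{proposition}[Conditional Gumbel Limit]\label{prop}
In the setting of Theorem \ref{thm:main}, let $k=k_n$ satisfy $t_k\le t$ for a constant $t<1$. Then $P(A_y\mid\cF_k)\to F(y)$ in mean square, for every $y\in\mathbb R$.
\end{proposition}

\begin{remark}
The proof uses Assumption \ref{a2}(ii) only through two consequences: $\lambda_1(\Omega)^2=o(\tr(\Omega^2))$, and the row averages of $\Omega$ are uniformly $o(1/L)$. In particular, the condition on $\lambda_{p-q}(\Omega)$ can be removed. When $\Upsilon$ is empty, the bound on the row averages follows from Assumptions \ref{a2}(i) and \ref{a4}(i). In that case the logarithmic factor in Assumption \ref{a2}(ii) can be removed too.
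\end{remark}

\section{Conclusion}\label{sec:disc}

The two statistics are asymptotically independent because they respond differently to the last part of the sample. Redrawing that part produces an asymptotically independent maximum, while the quadratic statistic barely changes. Proposition \ref{prop} does not involve $Q_n$. It therefore applies equally to any statistic that can be approximated in probability from the first $(1-\varepsilon)n$ observations, with an error that vanishes as $n\to\infty$ and then $\varepsilon\to0$.

\appendix
\renewcommand{\thesection}{S}
\section{Supplement: Proofs}

\subsection{Notation and Lemmas}

Assumptions \ref{a1}--\ref{a4} and $H_0$ are in force. Define the martingale
\[
U_k=\sum_{j\le k}D_j,\qquad D_j=(2/\theta)^{1/2}w_jZ_j^\top S_{j-1}.
\]
Since $\E D_j^2=2w_j^2t_{j-1}\le 2w_j^2$, we have
\begin{equation}\label{eq:stable}
\E(U_n-U_k)^2\le2(1-t_k).
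\end{equation}

Fix $\ell\in\{1,2\}$. Call a sequence of correlation matrices of order $\ell p$ \textit{admissible} if there are $r<1$ and $\epsilon_p\to0$ such that, for large $p$ and after deleting $o(p)$ indices,
\begin{itemize}
\item all off-diagonal entries have absolute value at most $r$, and
\item for every $\kappa>0$, only $O(p^{1+\kappa})$ entries exceed $\epsilon_p/L$ in absolute value.
\end{itemize}

The following four lemmas are proved in Section \ref{sec:lemmas}. None of them concerns the dependence between the two statistics.

\begin{lemma}[CLR transformation]\label{lem:clr}
\leavevmode
\begin{itemize}
\item[(a)] The $\sigma_{jj}$ are bounded away from zero, and $R=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ is admissible.
\item[(b)] $\lambda_1(\Sigma)^2=o(\theta)$.
\item[(c)] The number $b=\max_i\E\mx{Z_i}^3$ satisfies $b^2/n=o(L^{-7})$.
\item[(d)] For $a\in\mathbb R^p$ and $i\ne j$,
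\[
\E(a^\top Z_i)^4\le K^4(a^\top\Sigma a)^2,\qquad \E(Z_i^\top\Sigma Z_i)^2\le K^4\theta^2,\qquad \E(Z_i^\top Z_j)^4\le K^8\theta^2 .
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Gumbel limit]\label{lem:gumbel}
Let $V=\sum_iV_i$ be a finite sum of independent centered vectors in $\mathbb R^{\ell p}$. Suppose that $\Cov(V)$ is an admissible correlation matrix and $\sum_i\E\mx{V_i}^3=o(L^{-7/2})$. Then $P(\mx{V}\le u_y)\to F(y)^\ell$ for every $y$.
\end{lemma}

\begin{lemma}[Normal limit]\label{lem:clt}
$U_n$ converges in law to $N(0,1)$.
\end{lemma}

\begin{lemma}[Estimated variances]\label{lem:var}
$Q_n=U_n+o_P(1)$ and $M_n=\mx{W}^2+o_P(1)$.
\end{lemma}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Proposition \ref{prop}]
Form $W^*$ from $W$ by replacing $Z_{k+1},\dots,Z_n$ with independent copies. The stacked vector $(W,W^*)\in\mathbb R^{2p}$ is a sum of $n$ independent centered vectors, with covariance
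\[
\begin{pmatrix}R&t_kR\\ t_kR&R\end{pmatrix}.
\]
This matrix is admissible because $R$ is. Indeed, delete both copies of each deleted index and replace $r$ by $\max(r,t)$. The number of entries exceeding $\epsilon_p/L$ in absolute value grows at most fourfold.

For both $W$ and $(W,W^*)$, the sum of third moments in Lemma \ref{lem:gumbel} is $O(b/\sqrt n)=o(L^{-7/2})$, by Lemma \ref{lem:clr}(a) and (c). Given $\cF_k$, the vectors $W$ and $W^*$ are independent and identically distributed. So $\Pi=P(A_y\mid\cF_k)$ satisfies
\[
\E\Pi=P(\mx{W}\le u_y)\to F(y),\qquad
\E\Pi^2=P\big(\mx{(W,W^*)}\le u_y\big)\to F(y)^2 .
\]
Hence $\E\{\Pi-F(y)\}^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t\in(0,1)$ and let $k$ be the largest index with $t_k\le t$, so that $t_k\to t$. Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$. Since $U_k$ is $\cF_k$-measurable, \eqref{eq:stable} gives
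\[
|\Cov(\varphi(U_n),1_{A_y})|\le \E|U_n-U_k|+|\Cov(\varphi(U_k),\Pi)|\le\sqrt{2(1-t_k)}+\sqrt{\Var\Pi}.
\]
By Proposition \ref{prop}, the right side tends to $\sqrt{2(1-t)}$. As $t$ is arbitrary, the left side tends to zero. Lemma \ref{lem:clt} now yields $\E\{\varphi(U_n)1_{A_y}\}\to F(y)\int\varphi\,d\Phi$, and by scaling this holds for every bounded Lipschitz $\varphi$. Approximating $1_{(-\infty,x]}$ from above and below, we obtain
\[
P\big(U_n\le x,\ \mx{W}^2-2L+\log L\le y\big)\to\Phi(x)F(y)\qquad\text{for all }x,y.
\]
Lemma \ref{lem:var} and Slutsky's theorem finish the proof.
\end{proof}

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:clr}]
(a) Write $\lambda=\lambda_1(\Omega)$ and $\bar\omega_i=p^{-1}\sum_j\omega_{ij}$. By Cauchy--Schwarz and $\tr(\Omega^2)\le Cp\lambda$,
\[
|\bar\omega_i|\le p^{-1}(\omega_{ii}\,1_p^\top\Omega1_p)^{1/2}\le(C\lambda/p)^{1/2}\le C\lambda/\sqrt{\tr(\Omega^2)}=o(1/L).
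\]
Therefore $\sigma_{ij}=\omega_{ij}-\bar\omega_i-\bar\omega_j+p^{-1}\sum_l\bar\omega_l=\omega_{ij}+o(1/L)$ uniformly. By Assumption \ref{a2}(i), the $\sigma_{jj}$ are bounded below and $\eta=\max_{i,j}|R_{ij}-\tau_{ij}|=o(1/L)$. Delete $\Upsilon\cup\mathcal W$. Assumption \ref{a4} then gives admissibility with $r=(1+r_0)/2$ and $\epsilon_p=L^{-\alpha_0}+L\eta$.

(b) We have $\lambda_1(\Sigma)\le\lambda$ and $\lambda^2=o(\tr(\Omega^2))$. With $e=1_p/\sqrt p$,
\[
\theta=\tr(\Omega^2)-2e^\top\Omega^2e+(e^\top\Omega e)^2\ge\tr(\Omega^2)-2\lambda^2 .
\]

(c) Centering and applying $G$ each multiply $(\E\mx{\cdot}^3)^{1/3}$ by at most two. So $b\le64B^3L^{3/2}$, and Assumption \ref{a1}(ii) applies.

(d) The first bound is Assumption \ref{a1}(i) for the vector $Ga$. Write $\Sigma=\sum_la_la_l^\top$. Minkowski's inequality gives the second bound:
\[
\{\E(Z_i^\top\Sigma Z_i)^2\}^{1/2}\le\sum_l\{\E(a_l^\top Z_i)^4\}^{1/2}\le K^2\sum_la_l^\top\Sigma a_l=K^2\theta .
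\]
For the third, condition on $Z_j$ and apply the first two.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gumbel}]
Let $N$ be a centered Gaussian vector, independent of the $V_i$, with covariance $(\rho_{ij})=\Cov(V)$.

\textit{Step 1: the limit for $N$.} By Mills' ratio, $pP(|N_1|>u_y)\to\pi^{-1/2}e^{-y/2}$. A union bound lets us discard the $o(p)$ deleted indices. For the set $J$ of remaining indices, $P(|N_1|\le u_y)^{\card J}\to F(y)^\ell$. The two-sided normal comparison inequality \citep[Section 11.1]{llr1983} states that
\[
\Big|P\big(\max_{j\in J}|N_j|\le u\big)-P(|N_1|\le u)^{\card J}\Big|
\le\frac{2}{\pi\sqrt{1-r^2}}\sum_{i<j\text{ in }J}|\rho_{ij}|\,e^{-u^2/(1+|\rho_{ij}|)}
\]
for $u>0$, whenever these correlations satisfy $|\rho_{ij}|\le r<1$. Take $u=u_y$, so that $e^{-u^2}=e^{-y}L/p^2$. Pairs with $|\rho_{ij}|\le\epsilon_p/L$ have $u^2|\rho_{ij}|=o(1)$, and they contribute $O(p^2\cdot(\epsilon_p/L)\cdot L/p^2)=o(1)$. The other pairs contribute $O(p^{1+\kappa}(L/p^2)^{1/(1+r)})$, which is $o(1)$ for $\kappa<(1-r)/(1+r)$. Thus $P(\mx{N}\le u_y)\to F(y)^\ell$.

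\textit{Step 2: smoothing.} Fix $y<y'$. Put $\Delta=u_{y'}-u_y\asymp L^{-1/2}$, $\beta=2\log(2\ell p)/\Delta\asymp L^{3/2}$, and
\[
h(z)=\beta^{-1}\log\sum_j(e^{\beta z_j}+e^{-\beta z_j}).
\]
Then $0\le h(z)-\mx{z}\le\Delta/2$. The derivative $\nabla^kh(z)[v_1,\dots,v_k]$ is $\beta^{k-1}$ times the joint cumulant of $\zeta^\top v_1,\dots,\zeta^\top v_k$, where $\zeta$ equals the signed coordinate vector $\pm e_j$ with probability proportional to $e^{\pm\beta z_j}$. For $k\le3$ it is therefore $O(\beta^{k-1}\prod_i\mx{v_i})$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. The function $f=\chi((h-u_y)/\Delta)$ satisfies
\begin{equation}\label{eq:sandwich}
1\{\mx{z}\le u_y\}\le f(z)\le1\{\mx{z}\le u_{y'}\}.
\end{equation}
By the chain rule, $|\nabla^3f(z)[v_1,v_2,v_3]|\le\Lambda\prod_i\mx{v_i}$, where
\[
\Lambda=O(\Delta^{-3}+\beta\Delta^{-2}+\beta^2\Delta^{-1})=O(L^{7/2}).
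\]

\textit{Step 3: interpolation.} For $0\le s\le1$, let $\Xi_s=sV+\sqrt{1-s^2}\,N$. Let $V_i'$ be a copy of $V_i$ independent of everything else. For $s<1$, Gaussian integration by parts gives
\[
\frac{d}{ds}\E f(\Xi_s)=\sum_i\E\big\{\nabla f(\Xi_s)[V_i]-s\nabla^2f(\Xi_s)[V_i',V_i']\big\}.
\]
Expand the $i$th summand about $\Xi_s-sV_i$, which is independent of $(V_i,V_i')$. The gradient term has mean zero, and the two Hessian terms cancel in expectation. The remainder is at most $\Lambda(\frac12\mx{V_i}^3+\mx{V_i}\mx{V_i'}^2)$ in absolute value. Hence
\[
|\E f(V)-\E f(N)|\le\tfrac32\Lambda\sum_i\E\mx{V_i}^3=o(1).
\]
By \eqref{eq:sandwich} and Step 1,
\[
\limsup P(\mx{V}\le u_y)\le F(y')^\ell,\qquad \liminf P(\mx{V}\le u_{y'})\ge F(y)^\ell .
\]
This holds for all $y<y'$, and $F$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
By the martingale central limit theorem \citep[Corollary 3.1, with constant limiting variance]{hall1980}, it suffices that $\sum_k\E(D_k^2\mid\cF_{k-1})\to1$ in probability and $\sum_k\E D_k^4\to0$. Put $H_k=S_k^\top\Sigma S_k/\theta$. The terms in
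\[
\theta(H_k-t_k)=\sum_{i\le k}w_i^2(Z_i^\top\Sigma Z_i-\theta)+2\sum_{i<j\le k}w_iw_jZ_i^\top\Sigma Z_j
\]
are centered and uncorrelated. Since $\tr(\Sigma^4)\le\lambda_1(\Sigma)^2\theta$, Lemma \ref{lem:clr}(b) and (d) give
\[
\max_k\Var H_k\le K^4\sum_iw_i^4+2\tr(\Sigma^4)/\theta^2\to0 .
\]
Now $\sum_k\E(D_k^2\mid\cF_{k-1})=2\sum_kw_k^2H_{k-1}$. Its mean is $1-\sum_kw_k^4\to1$, and its standard deviation is at most $2\max_k(\Var H_k)^{1/2}\to0$. Finally, Lemma \ref{lem:clr}(d) gives $\sum_k\E D_k^4\le4K^4\sum_kw_k^4\E H_{k-1}^2=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The statistics are invariant under a common shift of the two samples, so take $\mu=0$.

\textit{The quadratic statistic.} We have $\sqrt{2\theta}\,U_n=\sum_{i\ne j}w_iw_jZ_i^\top Z_j$. The statistic $mT_n$ is the same sum with the terms within group $g$ multiplied by $n_g/(n_g-1)$. The variables $Z_i^\top Z_j$, $i<j$, are centered and uncorrelated with variance $\theta$. Hence $mT_n/\sqrt{2\theta}=U_n+O_P(1/n)$.

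Each trace estimator averages terms with mean $\theta$ and, by Lemma \ref{lem:clr}(d), second moment $O(\theta^2)$. Two terms are independent unless they share an observation, which happens for a fraction $O(1/n)$ of the pairs. So each estimator has variance $O(\theta^2/n)$. Since $m(1/n_1+1/n_2)=1$, it follows that $m^2\hat\sigma_n^2/(2\theta)\to1$ in probability. As $\E U_n^2\le1$, we get $Q_n=U_n+o_P(1)$.

\textit{The maximum.} For independent integrable vectors $\zeta_i\in\mathbb R^p$, symmetrization and the maximal inequality for Rademacher sums \citep[Sections 2.5 and 11.3]{blm2013} give
\[
\E\Big\|\sum_i(\zeta_i-\E\zeta_i)\Big\|_\infty\le\sqrt{8\log(2p)}\;\E\Big(\sum_i\mx{\zeta_i}^2\Big)^{1/2}.
\]
Apply this to $\zeta_i=(Z_{ij}^2)_{j\le p}$. Since $\E(\sum_i\mx{Z_i}^4)^{1/2}\le\E(\sum_i\mx{Z_i}^3)^{2/3}\le(nb)^{2/3}$, we obtain
\[
\max_j\Big|\frac1n\sum_iZ_{ij}^2-\sigma_{jj}\Big|=O_P\big(L^{1/2}(b^2/n)^{1/3}\big).
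\]
Applied to $\zeta_i=Z_i$ within each group, it gives $\mx{\bar X}^2+\mx{\bar Y}^2=O_P(Lb^{2/3}/n)$. Both rates are at most $L(b^2/n)^{1/3}$, which is $o(1/L)$ by Lemma \ref{lem:clr}(c). Because $n\hat\gamma_j=\sum_iZ_{ij}^2-n_1\bar X_j^2-n_2\bar Y_j^2$, we conclude that $\max_j|\hat\gamma_j-\sigma_{jj}|=o_P(1/L)$. Lemma \ref{lem:gumbel} gives $\mx{W}^2=O_P(L)$, and so
\[
\big|M_n-\mx{W}^2\big|\le\mx{W}^2\max_j|\sigma_{jj}/\hat\gamma_j-1|=o_P(1).\qedhere
\]
\end{proof}

\subsection{The Leave-Out Variance Estimator}\label{sec:cq}

This section is not needed for Theorem \ref{thm:main}. It shows that the variance estimator $\tilde\sigma_n^2$ of \cite{chen2010} may replace $\hat\sigma_n^2$ exactly when its relative bias vanishes.

Their cross term equals $\hat\theta_{12}$, since both are the trace of the product of the two sample covariance matrices. Their $\tilde\theta_{11}$ averages $X_j^\top(X_k-\bar X_{(j,k)})\,X_k^\top(X_j-\bar X_{(j,k)})$ over $j\ne k$, where $\bar X_{(j,k)}$ is the sample mean without $X_j$ and $X_k$. Expand the two means and separate equal from unequal indices to get
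\[
\tilde\theta_{11}=\frac{n_1-3}{n_1-2}\,\hat\theta_{11}+\frac{\bar\psi}{n_1-2}.
\]
Here $\bar\psi$ averages $\psi=X_j^\top(X_k-X_l)\,X_k^\top(X_j-X_l)$ over distinct $j,k,l$. We have $\E\psi=\theta+\mu^\top\Sigma\mu$. By Lemma \ref{lem:clr}(d), $\E\psi^2\le\E\{X_1^\top(X_2-X_3)\}^4=O((\E\psi)^2)$. Counting overlapping terms as before gives $\bar\psi/\E\psi\to1$ in probability, and the second sample is handled in the same way. Therefore
\[
\frac{\tilde\sigma_n^2}{\E\tilde\sigma_n^2}\to1\ \text{ in probability},\qquad
\frac{\E\tilde\sigma_n^2}{\E\hat\sigma_n^2}-1\asymp\frac{\mu^\top\Sigma\mu}{n\theta}.
\]
If the relative bias on the right tends to zero, Theorem \ref{thm:main} holds for $T_n/\tilde\sigma_n$. This includes the unbiased case specified by \cite{li2025}. Otherwise even the marginal limit $N(0,1)$ fails, so no proof could cover that case.

\end{document}
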